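\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Es}{\mathbf{S}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}

\title{On the trajectories of the ID algorithm: a short proof}
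\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The ID algorithm expresses an identifiable causal effect through the observational
distribution. Lodato, Hiranandani and Iyer have shown that each of its trajectories consists of a
clean-up, at most one branching, an alternation of lines 7 and 2, and an exit, and they have used
this shape to locate the summations of the output. We prove the same statements by computing the
calls directly. The only graph-theoretic fact required is that deleting vertices which cannot reach
a set does not change which vertices can. We also give a shorter proof of their second main result,
the test of ancestry that decides whether a topological order can avoid entanglement, by obtaining
the order from one greedy rule.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When an intervention cannot be carried out, its effect has to be inferred from observations and from
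assumptions about the mechanism behind them. If the assumptions are drawn as a diagram $G$, with
directed edges for direct causes and bidirected edges for hidden confounders, the problem is to decide
whether $G$ and the observational distribution $P$ determine the interventional distribution
$P(\Y\mid\hat\X)$ \citep{pearl1995}. Building on the factorisation of \citet{tianpearl2003} over
\emph{c-components}, the connected components of the bidirected part of a graph,
\citet{shpitserpearl2006} solved this problem with the seven-line recursion known as ID. On the
front-door graph, with edges $X\to Z\to Y$ and $X\leftrightarrow Y$, it yields
\begin{equation}\label{eq:frontdoor}
  P(Y\mid\hat X)=\sum_Z\Bigl(P(Z\mid X)\sum_X P(X)\,P(Y\mid X,Z)\Bigr).
\end{equation}
The two factors under the outer sum come from the sequences of lines $4,2,6$ and $4,7,2,1$, which are
the \emph{trajectories} of this query.

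\citet{lodato2026} describe all possible trajectories (their Theorem~2.4) and deduce where the
summations of an output come from (their Proposition~2.5). They then trace the summations that
remain in denominators to a property which they call entanglement, and characterise the cases in
which a topological order avoids it (their Proposition~3.4 and Theorem~3.6). Their proofs are the
only ones that we know of these statements. The shape of a trajectory is obtained there from three
lemmas, which translate the tests into two conditions, follow these conditions through each line, and
derive five restrictions on the succession of the lines. A further invariant identifies the outer
summation, and the orders are assembled from blocks of nested ancestral sets.

The ingredients of our proof are older. The algorithm of \citet{tian2002} and \citet{tianpearl2003},
analysed by \citet{huangvaltorta2008}, starts from the vertices that reach the outcomes without
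meeting an intervention, splits them into c-components, and treats each component by alternately
taking ancestors and c-components. The same alternation computes the hedge hull of
\citet{akbari2022}. In those algorithms it is prescribed, whereas for ID it has to be derived from the
seven tests; \citet[Appendix~E]{witter2026} carry out a related analysis of the call paths on which
ID fails. The rule by which we build a topological order is the last-to-first scheduling rule of
\citet{lawler1973}.

Here we prove the four statements above in full, without using any lemma of \citet{lodato2026}. The
statements and the terminology are theirs, and our contribution is the argument.
Section~\ref{sec:traj} writes the tests of ID in terms of reachability. The call that ends the
clean-up can then be computed outright, and lines 7 and 2 alternate because neither operation has any
effect when it is repeated. This one computation replaces the three lemmas and the further invariant.
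Section~\ref{sec:ratios} treats entanglement, where the greedy rule replaces the block constructions
and the verification that they are topological. The proofs are in Appendix~\ref{app:proofs}.

\section{The trajectories from reachability}
\label{sec:traj}

We fix a graph $G$ without directed cycles on a finite set $\V_0$ of discrete variables, a positive
distribution $P$ generated by a causal model with diagram $G$, and a query $P(\Y_0\mid\hat\X_0)$ with
$\Y_0$ and $\X_0$ disjoint and nonempty. The query is assumed identifiable. We use this only to
exclude line~5, which ID executes only on unidentifiable queries \citep{shpitserpearl2006}.

The graph of every call $\mathrm{ID}(\Y,\X,Q,G[\V])$ is an induced subgraph of $G$. We record the call
by the triple
\[
  (\Y,\Es,\V),\qquad \Y\subseteq\Es\subseteq\V,
\]
where $\Es=\V\setminus\X$ is its \emph{live set}. The root is $(\Y_0,\Es_0,\V_0)$, with
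$\Es_0=\V_0\setminus\X_0$, and a trajectory lists the lines executed from the root to a leaf of the
recursion tree.

For $\Bb\subseteq\Wb\subseteq\V_0$, let $a_{\Wb}(\Bb)$ be the set of vertices that reach $\Bb$ by a
directed path inside $\Wb$, and let $c_{\Wb}(\Bb)$ be the set of those that reach it by a bidirected
path inside $\Wb$. Paths of length zero are allowed. Every vertex on a path to $\Bb$ itself reaches
$\Bb$, so that, for $r=a$ and for $r=c$,
\begin{equation}\label{eq:reach}
  r_{\Wb}(\Bb)\subseteq\Wb'\subseteq\Wb
  \quad\Longrightarrow\quad
  r_{\Wb'}(\Bb)=r_{\Wb}(\Bb).
\end{equation}

The formulas of ID also depend on a topological order $<$ of $G$, the same for all calls. Let
$V_1<\dots<V_n$ be the vertices of $\V$, and $T_i$ the c-component of $V_i$ in
$G[\{V_1,\dots,V_i\}]$. Let $C_i$ consist of $T_i$ and its parents in $G[\V]$, with $V_i$ removed.
For each value of the variables outside $\V$, the argument $Q$ is a distribution of $\V$, and by
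\citet[Lemmas~1 and~4]{tianpearl2003} it makes $V_i$ independent of its other predecessors given
$C_i$:
\begin{equation}\label{eq:tian}
  Q(V_i\mid C_i)=Q(V_i\mid\Ib)\qquad\text{whenever}\qquad
  C_i\subseteq\Ib\subseteq\{V_1,\dots,V_{i-1}\}.
\end{equation}
This conditional is the \emph{Tian factor} of $V_i$. A call executes the first line of the following
table whose test succeeds.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}cll@{}}
\toprule
line & test & action \\
\midrule
1 & $\Es=\V$ & return $\sum_{\Es\setminus\Y}Q$ \\
2 & $\V':=a_{\V}(\Y)\neq\V$ & call $(\Y,\Es\cap\V',\V')$ on $\sum_{\V\setminus\V'}Q$ \\
3 & $a_{\Es}(\Y)\neq\Es$ & call $(\Y,a_{\Es}(\Y),\V)$ on $Q$ \\
4 & $G[\Es]$ has c-components $\Es_1,\dots,\Es_k$, $k>1$
  & call each $(\Es_j,\Es_j,\V)$ on $Q$, obtaining $F_j$, \\
  & & \quad and return $\sum_{\Es\setminus\Y}\prod_jF_j$ \\
5 & $c_{\V}(\Es)=\V$ & fail \\
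6 & $c_{\V}(\Es)=\Es$ & return $\sum_{\Es\setminus\Y}\prod_{V_i\in\Es}Q(V_i\mid C_i)$ \\
7 & $\Es\subsetneq\V':=c_{\V}(\Es)\subsetneq\V$
  & call $(\Y,\Es,\V')$ on $\prod_{V_i\in\V'}Q(V_i\mid C_i)$ \\
\bottomrule
\end{tabular}
\end{center}

This is the usual algorithm. Its line~3 keeps live the vertices of $\Es$ that are ancestors of $\Y$
once the edges into $\X$ are cut. After that cut no directed path can leave $\Es$, so these vertices
form $a_{\Es}(\Y)$. Lines 5--7 are reached only when $G[\Es]$ has one c-component, and then
$c_{\V}(\Es)$ is the c-component of $G[\V]$ containing $\Es$. The advantage of the notation is that
$\V$ does not occur in the tests of lines 3 and 4.

\begin{theorem}[Shape of a trajectory; {\citealp[Theorem~2.4]{lodato2026}}]\label{thm:shape}
Every trajectory has the form
\[
  \underbrace{[2]\ [3]}_{\text{clean-up}}\quad
  \underbrace{\bigl[\,4\ [2]\,\bigr]}_{\text{branching}}\quad
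  \underbrace{(7\ 2)^m}_{\text{tail}}\quad
  \underbrace{6\text{ or }1}_{\text{exit}},\qquad m\ge0,
\]
where square brackets enclose optional parts. Line~1 comes directly after a line~2, and no exit comes
directly after a line~7. If the call at which the tail begins has the intervention set $\X$, then
$m\le\lfloor|\X|/2\rfloor$.
\end{theorem}

The proof identifies the calls as well as the lines. With
\[
  \Ab=a_{\V_0}(\Y_0),\qquad \Db=a_{\Es_0}(\Y_0),
\]
the clean-up always leads to $(\Y_0,\Db,\Ab)$, and after a possible line~4 only the last entry of the
triple changes. In the front-door graph, $\Ab=\{X,Z,Y\}$ and $\Db=\{Z,Y\}$. On the branch
$\Es=\{Z\}$, line~2 reduces $\V$ to $\{X,Z\}$ and line~6 returns. On the branch $\Es=\{Y\}$, lines 7
and 2 reduce it to $\{X,Y\}$ and then to $\{Y\}$, and line~1 returns.

To speak of the summations of an output we adopt the conventions of \citet{lodato2026}. Before the
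first line~7, the argument $Q$ is a marginal of $P$, and neither it nor its conditionals are written
with a summation sign. Afterwards a Tian factor stands for the ratio
$Q(V_1,\dots,V_i)/Q(V_1,\dots,V_{i-1})$. A summation is \emph{trivial} if its variable occurs in just
one factor and that factor sums to one over it; trivial summations are always performed.

\begin{proposition}[{\citealp[Proposition~2.5]{lodato2026}}]\label{prop:sum}
The output of ID is $\sum_{\Db\setminus\Y_0}\Phi$. If line~4 is executed, it writes this summation,
and $\Phi$ is the product of the results of its branches. Otherwise the unique exit writes it. Each
summation within $\Phi$ originates in a line~2 of a tail, applied to the product formed by the
preceding line~7.
\end{proposition}

In \eqref{eq:frontdoor}, for instance, $\Db\setminus\Y_0=\{Z\}$, and the sum over $X$ is due to the
line~2 that deletes $X$.

\section{Ratios and the topological order}
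\label{sec:ratios}

No test of the table involves the order. We may therefore fix a trajectory, with all its triples, and
ask how its formulas vary with the order.

\subsection{The factors of a round}

A \emph{round} is a call that executes line 6 or 7 and has an earlier line~7 on its trajectory. By
Theorem~\ref{thm:shape} it comes directly after a pair $7\,2$. Let $\Hb$ be the vertex set retained by
this line~7, and let $q_h$, for $h\in\Hb$, be the Tian factors that it forms. If the round is
$(\Y,\Es,\V)$, then line~2 has summed out $\Ub=\Hb\setminus\V$, and the round forms the Tian factors
of the vertices of $\Kb=c_{\V}(\Es)$ from
\[
  Q=\sum_{\Ub}R,\qquad R=\prod_{h\in\Hb}q_h .
\]
Being a conditional of $h$ given earlier vertices, $q_h$ sums to one over $h$ and involves no later
vertex of $\Hb$. Trivial summations, from the last vertex backwards, therefore show that the marginal
of $R$ on an initial segment of $\Hb$ is the product of the $q_h$ over that segment. In particular,
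as in \citet{lodato2026},
\begin{equation}\label{eq:prefix}
  Q(V_1,\dots,V_i)=\sum_{\{u\in\Ub\,:\,u<V_i\}}\ \prod_{h\in\Hb,\ h\le V_i}q_h .
\end{equation}
By \eqref{eq:tian}, the factor of $V_i$ can be written with the denominator $Q(V_1,\dots,V_\ell)$,
where $V_\ell$ is the last vertex of $C_i$. The next definition names the case in which
\eqref{eq:prefix} leaves a summation in front of this denominator.

\begin{definition}\label{def:ent}
A round is \emph{entangled at} $V_i\in\Kb$ if a vertex of $\Ub$ precedes a vertex of $C_i$. It is
\emph{unentangled} if this happens for no $V_i\in\Kb$.
\end{definition}

The sets $C_i$ can be eliminated from this definition. The observation, and the short argument for it
that we reproduce in the appendix, are due to \citet[Section~3.2]{lodato2026}.

\begin{lemma}\label{lem:last}
Let $z\in\Y$ be an outcome of a round. The round is unentangled, with $z$ as its last outcome, if and
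only if all of $\V\setminus\{z\}$ precedes all of $\Ub\cup\{z\}$.
\end{lemma}

Where there is no entanglement, no new division is needed.

\begin{proposition}[{\citealp[Proposition~3.4]{lodato2026}}]\label{prop:factors}
The factor that a round forms for $V_i\in\Kb$ is
\begin{equation}\label{eq:factor}
  Q(V_i\mid C_i)=\sum_{\Jb}\ q_{V_i}\prod_{h\in\Jb}q_h
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\roman*),nosep]
  \item The round is unentangled. Here $\Jb=\varnothing$ for $i<n$, so that the factor is $q_{V_i}$,
    and $\Jb=\{u\in\Ub:u<V_n\}$ for $i=n$.
  \item The round is not entangled at $V_i$. Here $\Jb$ consists of the vertices of $\Hb$ that
    precede $V_i$ and follow every vertex of $C_i$.
\end{enumerate}
\end{proposition}

\subsection{The order from the trajectory}

All the rounds of a trajectory have the same outcome set $\Y$, since only line~4 changes it. Given
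$z\in\Y$, we arrange $\V_0$ in a list. First comes $z$, then come the vertices that the trajectory
deletes from $\V$, in the order of their deletion, and then the rest; ties are broken arbitrarily.
Starting from $G$, we repeat one step until no vertex is left:
\begin{center}
\emph{remove the first vertex of the list that is a sink of the remaining graph.}
\end{center}
A sink is a vertex with no outgoing directed edge, and one exists by acyclicity. Children are removed
before their parents, so the reverse of the order of removal is a topological order, which we call
$\pi_z$.

\begin{theorem}[Entanglement from the graph; {\citealp[Theorem~3.6]{lodato2026}}]\label{thm:graph}
Fix a trajectory and an outcome $z$ of its rounds. Say that a round \emph{passes} if no vertex of
$\Ub\cup\{z\}$ is an ancestor in $G$ of a vertex of $\V\setminus\{z\}$.
\begin{enumerate}[label=(\roman*),nosep]
  \item A round is unentangled in some topological order with last outcome $z$ if and only if it
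    passes.
  \item All the rounds are unentangled in one and the same topological order with last outcome $z$ if
    and only if they all pass.
\end{enumerate}
In both statements the order can be taken to be $\pi_z$.
\end{theorem}

\begin{example}
Example~3.1 of \citet{lodato2026} is the query $P(Y\mid\hat A,\hat X,\hat C)$ on the graph with edges
$A\to C\to Y$, $A\to X\to B\to Y$ and $A\leftrightarrow Y\leftrightarrow X\leftrightarrow C$. The
branch of $Y$ has the trajectory $4,7,2,7,2,1$, which deletes $B$, $X$, $C$ and $A$ in turn. Its only
round has $\Ub=\{X\}$ and $\V=\{A,C,Y\}$, and passes. The list is $Y,B,X,C,A$, each vertex is a sink
when its turn comes, and $\pi_Y$ is $A<C<X<B<Y$. By \eqref{eq:factor} the factor of $Y$ is then
$\sum_XP(X\mid A,C)\,P(Y\mid A,C,X,B)$. Adding the edge $B\to C$ leaves the trajectory as it is but
makes $X$ an ancestor of $C$, so that the round is entangled in every order.
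\end{example}

\section{Conclusion}
\label{sec:concl}

Both main results of \citet{lodato2026} come from the way in which ID deletes vertices. Each deletion
is a restriction to a reachable set, so that \eqref{eq:reach} gives the shape of the trajectories and
the outer summation (Theorem~\ref{thm:shape} and Proposition~\ref{prop:sum}). The sequence of the
deletions, used as a list of priorities, gives an order that disentangles every round of the
trajectory that passes the test, whether or not the other rounds do (Theorem~\ref{thm:graph}). We have
not revisited their further results on simplification and on depth.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Since $\Db\subseteq\Es_0\cap\Ab\subseteq\Es_0$, rule \eqref{eq:reach} gives
\begin{equation}\label{eq:AD}
  a_{\Ab}(\Y_0)=\Ab,\qquad a_{\Es_0\cap\Ab}(\Y_0)=a_{\Db}(\Y_0)=\Db .
\end{equation}
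The root does not execute line~1, so after at most one line~2 the call is $(\Y_0,\Es_0\cap\Ab,\Ab)$.
If $\Es_0\cap\Ab=\Ab$, the trajectory is $2,1$ and we are done; in this case $\Db=\Ab$ by
\eqref{eq:AD}. Otherwise \eqref{eq:AD} shows that after at most one line~3 the call is
$(\Y_0,\Db,\Ab)$, and that the tests of lines 1--3 fail there. If this call executes line~4, we follow
any child $(\Es_j,\Es_j,\Ab)$. In either case we now have a call $(\Y,\Es,\Ab)$, with $\Es\neq\Ab$, at
which the tests of lines 3 and 4 fail.

These two tests involve only $\Y$ and $\Es$. Line~7 changes neither set, and nor does line~2, because
$\Es=a_{\Es}(\Y)\subseteq a_{\V}(\Y)$. What remains of the trajectory is thus a word in 2 and 7, each
letter of which deletes at least one vertex of $\V\setminus\Es$, followed by an exit. By
\eqref{eq:reach},
\begin{itemize}[nosep]
  \item the child of a line~2 has $a_{\V}(\Y)=\V$, which excludes line~2;
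  \item the child of a line~7 has $c_{\V}(\Es)=\V\neq\Es$, which excludes lines 1, 6 and 7.
\end{itemize}
Hence the word is $(7\,2)^m$ or $2\,(7\,2)^m$. The second form needs a preceding line~4, because
$(\Y_0,\Db,\Ab)$ does not execute line~2. As $\Es\neq\Ab$, line~1 needs a nonempty word, and so follows
a line~2. Finally, each of the $2m$ letters of the tail deletes a new vertex of $\X$, whence
$2m\le|\X|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
We read the summations off the calls just computed. Line~4 can be executed only at $(\Y_0,\Db,\Ab)$,
where it sums over $\Db\setminus\Y_0$; the exits below it have $\Y=\Es$ and sum over nothing. Without
line~4, the exit has $\Y=\Y_0$ and $\Es=\Db$, and sums over the same set. A line~2 outside the tail
only marginalises $P$. The remaining summations are those of the lines~2 of the tails, since by
\eqref{eq:prefix} the Tian factors of a round contain only summations over vertices of $\Ub$ and those
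already present in the $q_h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
The tests of lines 1 and 2 fail at a round, so $n\ge2$ and every vertex of $\V\setminus\Y$ has a child
in $\V$. Thus $V_n$ is an outcome, necessarily the last, and $V_{n-1}$ is an outcome or a parent of
$V_n$. The test of line~4 fails too, so $\Y\subseteq\Kb=T_n$. In both cases, therefore,
$V_{n-1}\in C_n$. No $C_i$ contains $V_n$, so the round is unentangled exactly when
$V_1,\dots,V_{n-1}$ precede all of $\Ub$. Each side of the stated equivalence says that this holds and
that $z=V_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factors}]
In case (i) let $\Ib=\{V_1,\dots,V_{i-1}\}$. In case (ii) let $\Ib=\{V_1,\dots,V_\ell\}$, where
$V_\ell$ is the last vertex of $C_i$, or $\Ib=\varnothing$ if $C_i$ is empty. By Lemma~\ref{lem:last}
and Definition~\ref{def:ent} respectively, $\Ib$ is an initial segment of $\Hb$, and it is followed in
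$\Hb$ by $\Jb$ and then by $V_i$. The marginals of $R$ on initial segments give
$R(\Jb,V_i\mid\Ib)=q_{V_i}\prod_{h\in\Jb}q_h$. Summing over $\Jb$ yields
$R(V_i\mid\Ib)=Q(V_i\mid\Ib)$, which is the Tian factor by \eqref{eq:tian}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Ancestors precede their descendants in every topological order, so Lemma~\ref{lem:last} gives
necessity in both (i) and (ii).

For sufficiency, take any round that passes. Its set $\V$ consists of the vertices that the trajectory
has not yet deleted, so $\V\setminus\{z\}$ is a final segment of the list. As long as some
$w\in\Ub\cup\{z\}$ remains in the construction of $\pi_z$, following directed edges from $w$ leads to
a sink of the remaining graph. This sink lies outside $\V\setminus\{z\}$ because the round passes, and
so the rule prefers it to every vertex of $\V\setminus\{z\}$. Hence all of $\Ub\cup\{z\}$ is removed
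before any of $\V\setminus\{z\}$, and by Lemma~\ref{lem:last} the round is unentangled in $\pi_z$,
with last outcome $z$. Since $\pi_z$ does not depend on the round, this proves (i) and (ii) together.
\end{proof}

\end{document}
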